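# Auditing Autobidders: Individual Welfare Guarantees from Hidden, Unbiased Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Golrezaei, Jaillet, Liang and Mirrokni asked how machine-learned advice on values can protect each individual autobidder, who maximizes value under a return-on-ad-spend (ROAS) constraint. Their guarantee needs accurate advice and deteriorates as the bidder's market share falls. We show that very noisy advice suffices if it is unbiased and hidden from the bidders when they bid.

For values in $[0,1]$ and independent unbiased predictions in $[1-\sigma,\sigma]$, we give a dominant-strategy truthful, ex-post individually rational mechanism for position auctions. The benchmark is a bidder's efficient welfare when she must beat competitors by a margin $\gamma$. If this benchmark involves $m$ auctions, she loses only $\tilde O(\sigma m^{3/4}/\gamma)$ of it, whatever her market share. This rate is optimal among such mechanisms up to logarithmic factors. In contrast, when $\gamma$ is much smaller than the error of worst-case advice, no truthful mechanism for two bidders does appreciably better than a coin flip. Finally, for fixed margin and loss, $\Theta(\sqrt M)$ hidden, randomly sampled conversion labels per bidder are necessary and sufficient for such mechanisms to protect bidders whose benchmark is at least $M/4$ in $M$ auctions.

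## 1 Introduction

An autobidder buys as much value as she can, subject to spending no more than that value in total. She can therefore use the surplus from one auction to outbid the rightful winner of another. A competitor may lose everything this way even when total welfare is nearly optimal.

Deng et al. (2022) initiated the study of guarantees for individual bidders. Their platform knows a number in $[\beta v,v)$ for every value $v$ and uses it as a reserve price in a VCG auction. A bidder $i$ with bid multiplier $\alpha_i>1$ then keeps at least a fraction
$$1-\frac{1-\beta}{\alpha_i-1}\cdot\frac{\mathrm{OPT}_{-i}}{\mathrm{OPT}_i}$$
of her efficient welfare $\mathrm{OPT}_i$, where $\mathrm{OPT}_{-i}$ is that of her competitors. They also show that, with such reserves, no anonymous auction that is truthful for quasi-linear bidders improves on this bound.

Two difficulties remain. The bound is vacuous for a bidder with a small market share, even if she wins millions of auctions. And the advice must be accurate in every auction, although a platform has little data on most queries. This raises the following question.

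> *What must the advice satisfy, and how much data does it take, to protect an advertiser regardless of her market share?*

Our answer is to use the advice to audit the bids. The bidders know their values, and checking their reports takes much less information than predicting them. Our contributions are as follows.

**Tilting the allocation.** In Section 3 we withhold a slot slightly more often when the advice exceeds the bid. With suitable payments, any misreport on a won slot then violates the ROAS constraint. Given bounded unbiased advice, a truthful bidder gets a $1-\eta$ fraction of $\mathrm{OPT}_i$, for any $\eta>0$, against all feasible competing bids (Theorem 3.1). This auction can charge more than the bid, however.

**An ex-post individually rational mechanism.** Our main result, Theorem 4.1, removes this defect when the advice is independent across auctions. Bidders pay exactly their bids for what they receive, and truthful bidding is a dominant strategy. A bidder who wins $m$ auctions by a margin $\gamma$ loses only $\tilde O(\sigma m^{3/4}/\gamma)$ of the corresponding welfare, where $\sigma$ bounds the advice. The number and size of her competitors do not enter.

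**Impossibility results.** Section 5 shows that this rate is optimal, up to logarithmic factors, among truthful ex-post individually rational mechanisms. It also shows that worst-case accuracy is no substitute for unbiasedness. With $\beta$-accurate advice and margins much smaller than $1-\beta$, no truthful mechanism guarantees two bidders appreciably more than half of their benchmarks.

**Extension to sparse data.** In Section 6 the platform has only randomly sampled conversion labels. For fixed margin and loss, the same class of mechanisms needs $\Theta(\sqrt M)$ labels per bidder to protect bidders whose benchmark is at least $M/4$ in $M$ auctions. At this sample size almost every auction has no label.

The positive results assume that bidders know their values, that the advice is exactly unbiased, and that bidders do not see it before bidding. Conversions observed on exploration traffic after the bids are submitted have the last two properties. The mechanisms of Sections 4 and 6 treat a bidder's auctions jointly.

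### 1.1 Related Works

**Autobidding and advice.** Aggarwal et al. (2019) showed that truthful auctions can lose half of the total welfare with autobidders. Balseiro et al. (2021) recover a fraction $(1+\beta)/2$ from $\beta$-accurate advice, and Anagnostides et al. (2026) study the hardness of finding good equilibria with such advice. Lu et al. (2023) design truthful constant-factor mechanisms without advice in several settings. Aggarwal et al. (2024) survey the area. The closest work to ours is Deng et al. (2022), whose auction model and question we adopt.

**Mechanisms with correlated signals.** Crémer and McLean (1988) and Riordan and Sappington (1988) discipline reports through bets on correlated signals with known distributions. Theorem 3.1 belongs to this tradition, and the penalty it produces is the quadratic score of Brier (1950). It requires no knowledge of the noise distribution. Fu et al. (2018) study the value of concealing a seller's signal, and Bergemann et al. (2024) base VCG transfers on statistical estimators.

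Signals can also screen agents without transfers (Pereyra and Silva 2023). In particular, Kattwinkel (2019) shows that it can be optimal to refuse a good when the signal is too favorable. Dai et al. (2025) use audits for total welfare in repeated allocation without money. We borrow the linking of many decisions from Jackson and Sonnenschein (2007), and the use of withheld allocation as a payment from Cole et al. (2013).

**Testing versus learning.** The collision statistic and the mixture argument of Section 6 come from distribution testing (Goldreich and Ron 2000, Paninski 2008). Goldwasser et al. (2021) study when verifying a model is cheaper than learning it. A statistical test tolerates small lies, however, and the small lies of many large bidders can ruin a small one. Our task is to make every lie unprofitable.

## 2 Preliminaries

Throughout, $c$ and $C$, possibly with subscripts, denote positive absolute constants.

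### 2.1 Auctions and autobidders

There are $N$ bidders and $M$ position auctions. Auction $j$ has click-through rates (CTRs) $1\ge\mu_j(1)\ge\mu_j(2)\ge\dots\ge0$, equal to zero beyond its last slot. Bidder $i$ has private values $v_i\in[0,1]^M$ and submits a deterministic bid vector $b_i\in[0,1]^M$.

A mechanism maps the bids, the advice and its own coins to an assignment of slots and payments $P_i$. Let $X_{i,j}$ be the CTR of the slot that $i$ receives in auction $j$, or zero if she receives none. Her welfare is $W_i=\mathbb E\langle v_i,X_i\rangle$. Her bid is *feasible* if it satisfies the ROAS constraint $\mathbb E P_i\le W_i$. Expectations are over the advice and the coins.

**Definition 2.1.** A mechanism is *truthful* if, for all values and competing bids, the bid $v_i$ is feasible and no feasible bid gives bidder $i$ more welfare. It is *ex-post individually rational (IR)* if $P_i\le\langle b_i,X_i\rangle$ always. It is *first-price* if equality always holds.

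### 2.2 Three kinds of advice

**Definition 2.2.**

1. *$\beta$-accurate advice* is an arbitrary number in $[\beta v_{i,j},v_{i,j})$ for each positive value.
2. *$\sigma$-unbiased advice*, for $\sigma\ge1$, consists of random variables $s_{i,j}\in[1-\sigma,\sigma]$ with $\mathbb Es_{i,j}=v_{i,j}$. It is *independent* if, for each $i$, these variables are independent across $j$.
3. *Labels at rate $\rho\in(0,1]$* consist, independently for each $(i,j)$, of a Poisson$(\rho)$ number of independent labels in $[0,1]$ with mean $v_{i,j}$.

In cases 2 and 3, bidders bid before seeing the advice. The mechanism knows $\sigma$ or $\rho$ and must work for every admissible distribution.

The experiments of Deng et al. (2022) multiply each value by an independent uniform variable on $[\beta,1]$. After rescaling by $2/(1+\beta)$, this is independent $2$-unbiased advice, even for $\beta=0$.

### 2.3 Individual welfare benchmarks

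Let $\mathrm{OPT}_i$ be the welfare of $i$ when bidders are ranked by value, with ties broken by index, and let $\mathrm{OPT}=\sum_i\mathrm{OPT}_i$. Given the competing bids, put $a_{i,j}(t)=0$ for $t\le0$ and
$$a_{i,j}(t)=\mu_j\big(1+|\{k\ne i:b_{k,j}\ge t\}|\big)\qquad\text{for }t>0.$$
This is the CTR earned by a bid $t$ that loses all ties.

**Definition 2.3.** For a margin $\gamma\in(0,1]$, let
$$\mathrm{OPT}_i^\gamma=\sum_j v_{i,j}\,a_{i,j}(v_{i,j}-\gamma),$$
and let $m_i$ be the number of nonzero terms in this sum.

When competitors are truthful, $\mathrm{OPT}_i^\gamma=\mathrm{OPT}_i$ if each positive value of $i$ is more than $\gamma$ away from zero and from the competing values in its auction.

**Remark 2.1.** Any expected CTRs $y_{i,j}\in[0,a_{i,j}(b_{i,j})]$ can be delivered to all bidders simultaneously. Rank by bids, let each bidder keep her slot with the appropriate probability, and otherwise leave it empty.

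## 3 Incorporating ML advice by tilting the allocation

### 3.1 Motivating Example

Consider two single-slot first-price auctions. Bidder 1 has values $(0.6,0.4)$, and bidder 2 truthfully bids $0.45$ in both. By bidding $(0.5,0.5)$, bidder 1 wins both auctions and meets her ROAS constraint exactly. Her bids also agree on average with any unbiased advice. Bidder 2 gets nothing.

Now withhold a slot slightly more often when the advice exceeds the bid. Bidder 1 loses the first slot, on which she profits, more often than the second, on which she overpays. Her bid is no longer feasible.

**Key takeaway.** The tilt changes the allocation in proportion to $b-v$, and the surplus per click is $v-b$. Their product puts the squared misreport into the ROAS constraint.

### 3.2 The tilted auction

Fix $\eta\in(0,1)$. In each auction, rank by bids with ties broken by index. Consider a bidder with bid $b$ and advice $s$ who is ranked in a slot of CTR $\mu$, and put $z=(s-b)/\sigma\in[-1,1]$. She keeps the slot with probability $(1-\eta z)/(1+\eta)$. In either case she pays $\mu(s-\eta bz)/(1+\eta)$, which is nonnegative if $s\ge0$.

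**Theorem 3.1.** *With $\sigma$-unbiased advice, not necessarily independent, the tilted auction is truthful. If bidder $i$ is truthful and all competing bids are feasible, then $W_i\ge \mathrm{OPT}_i/(1+\eta)$.*

*Proof.* In one auction, a bidder of value $v$ has expected value minus expected payment
$$\frac{\mu}{1+\eta}\Big(v-\frac{\eta v(v-b)}\sigma-v+\frac{\eta b(v-b)}\sigma\Big)=-\frac{\mu\eta\,(v-b)^2}{(1+\eta)\sigma}.$$
So a bid vector is feasible exactly when it is truthful wherever it is ranked in a slot of positive CTR. This proves truthfulness.

If all bids are feasible, everyone ranked above a truthful bidder in such a slot also precedes her in the ranking by value. Her CTR is therefore at least her efficient one, and she keeps the slot with probability $1/(1+\eta)$. ∎

This auction is not ex-post IR. Its payment involves a bet on the advice, which cancels the gain from underbidding. We next replace the bet by a statistical test.

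## 4 Individual welfare guarantees with first-price payments

**Theorem 4.1.** *For independent $\sigma$-unbiased advice there is a truthful first-price mechanism with the following property. For every truthful bidder $i$, all competing bids and all $\gamma\in(0,1]$,*
$$W_i\ \ge\ \mathrm{OPT}_i^\gamma-C\,\frac{\sigma\sqrt{\ln(4/\gamma)}}{\gamma}\;m_i^{3/4}.$$

If a bidder's average value per auction won is bounded below, her relative loss is $\tilde O(\sigma\gamma^{-1}m_i^{-1/4})$. It depends on her own size but not on her market share. The mechanism does not need to know $\gamma$.

The intuition is as follows. With first-price payments and a tilt, a bidder can afford a misreport only if she underbids on average, by an amount proportional to her squared misreport. Average underbidding can be detected by pooling the advice over her auctions.

Random boosts remove near-ties and give a guarantee on total welfare with no margin in the benchmark. The proof is in Appendix B.

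**Corollary 4.2.** *Let $Q$ be the total number of slots. For independent $\sigma$-unbiased advice and any $\gamma\in(0,1]$, there is a publicly drawn truthful first-price mechanism whose expected welfare and revenue under truthful bidding are at least*
$$\mathrm{OPT}-\sqrt\gamma\,(3+\ln N)\,Q-C\,\frac{\sigma\sqrt{\ln(4/\gamma)}}{\gamma}\,N^{1/4}Q^{3/4}.$$
*For fixed $N$ and $\sigma$, a suitable $\gamma$ makes the loss $o(Q)$.*

To prove Theorem 4.1, we first reduce it to the design of an audit and then construct the audit. Fix a bidder and the competing bids, and drop the index $i$.

### 4.1 From audits to truthful mechanisms

An *audit instance* consists of a set $J$ of $m$ auctions, a bid $b$, weights $x\in[0,1]^J$, a vector $\ell\in\mathbb R^J$ and a number $\Lambda$ such that
$$G:=\sum_{j\in J}b_jx_j>0,\qquad \Lambda\ge 4/G,\qquad |\ell_j|\le\Lambda\sqrt{x_j}.$$
For true values $v$, write
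$$f=v-b,\qquad A=\sum_{j\in J}x_jf_j,\qquad S=\sum_{j\in J}x_jf_j^2 .$$

**Definition 4.1.** An *audit of cost $\varepsilon$* for an instance is a randomized map from the advice to numbers $K_j\in[0,1]$, $j\in J$, whose means $R_j=\mathbb EK_j$ satisfy the following for every $v$.

- **(A1)** If $v=b$, then $R_j=1-\varepsilon$ for all $j$.
- **(A2)** If $\sum_jx_jR_jf_j\ge0$, then $A\ge0$ and
$$\sum_jv_jx_jR_j\le(1-\varepsilon)\,G\exp\big(\langle\ell,f\rangle-\Lambda S\big).$$

The hypothesis of (A2) is the ROAS constraint under first-price payments. The linear term will cancel the first-order gain from a misreport, and the quadratic term will cover the rest.

**Proposition 4.3.** *Let $\varepsilon(m,\Lambda)>0$ tend to infinity with $\Lambda$. Suppose every instance with $\varepsilon(m,\Lambda)\le1/4$ has an audit of cost $\varepsilon(m,\Lambda)$. Then there is a truthful first-price mechanism with the following guarantee.*

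*Let $\gamma\in\{1,\frac12,\frac14,\dots\}$, let $J$ be a set of $m$ auctions, and put $V=\sum_{j\in J}v_ja_j(v_j-\gamma)$. Let $g\in[1,V]$ be an integer, and put*
$$L=\ln(4/\gamma),\qquad \Lambda=\frac{520\,Lm}{\gamma^2g^2},\qquad\varepsilon=\varepsilon(m,\Lambda).\tag{1}$$
*If $\varepsilon\le1/4$, a truthful bidder gets welfare at least $(1-\varepsilon)V$.*

*Proof.* We give the bidder a finite list of offers. An offer that is *open* at the bid $b$ specifies an allocation of at most $a_j(b_j)$ in each auction $j$. Its *promise* is the resulting welfare of a bidder whose values are $b$. The mechanism executes an open offer with the largest promise $U(b)$, using Remark 2.1, and charges first-price payments.

A truthful bid is then feasible and yields $U(v)$. We must show that no feasible bid $b$ yields more.

**Step 1: the default offer.** Let
$$u(b)=\sum_j\int_0^{b_j}a_j(t)\,dt .$$
This function is convex with subgradient $a(b)=(a_j(b_j))_j$, and $u(b)\le\langle a(b),b\rangle$. The default offer is always open. It allocates $a(b)\,u(b)/\langle a(b),b\rangle$, or nothing if $u(b)=0$. Its promise is $u(b)$.

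Suppose this offer is executed at a feasible bid with $u(b)>0$. Then $\langle a(b),f\rangle\ge0$, and the bidder's welfare is
$$u(b)+\frac{u(b)}{\langle a(b),b\rangle}\langle a(b),f\rangle\le u(b)+\langle a(b),f\rangle\le u(v)\le U(v).$$

**Step 2: smoothing the efficient allocation.** Let $\chi(s)$ equal $0$ for $s\le0$, $2s^2$ on $[0,\frac12]$, $1-2(1-s)^2$ on $[\frac12,1]$, and $1$ for $s\ge1$. Then $\chi'^2\le8\chi$, and for all real $s,d$,
$$\chi(s+d)\ge\chi(s)+\chi'(s)d-16\chi(s)d^2.\tag{2}$$
This is trivial for $s\le0$. For $s\ge\frac14$ it follows from $\chi''\ge-4$ and $\chi(s)\ge\frac18$. For $0<s<\frac14$ it follows from convexity if $s+d\le\frac12$. In the remaining case the left side is at least $\frac12$, and the right side is at most $\chi(s)+\chi'(s)^2/(64\chi(s))\le\frac14$.

Write $a_j(t)=\sum_r\kappa_r\mathbb 1\{t>q_r\}$ with $\kappa_r,q_r\ge0$ and $\sum_r\kappa_r\le1$. Given $\gamma$, define
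$$x_j(t)=\sum_r\kappa_r\,\chi\big(2(t-q_r)/\gamma-1\big),\qquad\phi_j(t)=t\,x_j(t).$$
For $t\in[0,1]$ we have
$$a_j(t-\gamma)\le x_j(t)\le a_j(t-\gamma/2),\qquad 0\le\phi_j'(t)\le\frac7\gamma\sqrt{x_j(t)},\tag{3}$$
where the last bound uses $\chi'^2\le8\chi$ and Cauchy–Schwarz.

Abbreviate $x_j=x_j(b_j)$. Multiply (2) by $v_j\kappa_r$ and sum over $r$. Since $v_jx_j'(b_j)f_j\ge b_jx_j'(b_j)f_j$, this gives
$$\phi_j(v_j)-\phi_j(b_j)\ge\phi_j'(b_j)f_j-\frac{64}{\gamma^2}x_jf_j^2.\tag{4}$$
Since $x_j(\cdot)$ is nondecreasing, (3) also gives
$$\phi_j(v_j)-\phi_j(b_j)\ge-\frac7\gamma\sqrt{x_j}\,|f_j|.\tag{5}$$

**Step 3: the audited offers.** There is one offer for each dyadic $\gamma$, set $J$ and integer $g\in[1,|J|]$ for which (1) gives $\varepsilon\le\frac14$. Only finitely many triples qualify. For such a triple let $G(b)=\sum_{j\in J}\phi_j(b_j)$ and
$$\Phi(y)=\begin{cases}\ln y,&y\ge g,\\[2pt] \ln g+\dfrac{y-g}g-4L\dfrac{(y-g)^2}{g^2},&y<g.\end{cases}$$
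On $\mathbb R$, the function $\Phi$ is increasing, concave and continuously differentiable, with $\Phi''\ge-8L/g^2$ away from $g$. Also $e^{\Phi(g/2)}\le\gamma g/4$. For $y\ge g/2$ we have $\Phi'(y)\le5L/g$ and, by comparing second derivatives, $\Phi(y)\le\ln y$.

The offer is open at $b$ if $G:=G(b)\ge g/2$. In that case put $\ell_j=\Phi'(G)\phi_j'(b_j)$. Then $\Lambda\ge4/G$ and $0\le\ell_j\le35L\sqrt{x_j}/(\gamma g)\le\Lambda\sqrt{x_j}$, so we have an audit instance. The offer runs its audit and allocates
$$\frac{e^{\Phi(G)}}G\,x_jK_j\ \le\ a_j(b_j)$$
in each $j\in J$, and nothing elsewhere. By (A1), its promise is $(1-\varepsilon)e^{\Phi(G)}$.

**Step 4: misreports.** Suppose this offer is executed at a feasible bid $b$. By (4), (5) and Cauchy–Schwarz,
$$G(v)-G\ \ge\ D:=\max\Big\{\sum_{j\in J}\phi_j'(b_j)f_j-\frac{64S}{\gamma^2},\ -\frac{7\sqrt{mS}}\gamma\Big\}.$$
By (3), $|D|\le7\sqrt{mS}/\gamma$. Using $g\le m$, we get
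$$\begin{aligned}\Phi(G(v))&\ge\Phi(G)+\Phi'(G)D-\frac{4L}{g^2}D^2\\&\ge\Phi(G)+\langle\ell,f\rangle-\Big(\frac{320L}{\gamma^2g}+\frac{196Lm}{\gamma^2g^2}\Big)S\\&\ge\Phi(G)+\langle\ell,f\rangle-\Lambda S.\end{aligned}$$
Feasibility is the hypothesis of (A2). So $A\ge0$, and the bidder's welfare is at most $(1-\varepsilon)e^{\Phi(G(v))}$.

If $G(v)\ge g/2$, this is the promise of an offer open at $v$, so it is at most $U(v)$. Otherwise it is at most $\gamma g/4$. By (3), $a_j(t)\ge x_j$ for all $t\ge b_j-\gamma/2$, and $b_j>\gamma/2$ whenever $x_j>0$. Hence
$$U(v)\ge u(v)\ge\sum_{j\in J}x_j\Big(f_j+\frac\gamma2\Big)\ge A+\frac\gamma2G\ge\frac{\gamma g}4 .$$
This proves truthfulness.

Finally, under the hypotheses of the proposition, (3) gives $G(v)\ge V\ge g$. The offer $(\gamma,J,g)$ is then open at $v$ and promises $(1-\varepsilon)G(v)\ge(1-\varepsilon)V$. ∎

### 4.2 An audit from unbiased advice

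We need a test that a truthful bidder rarely fails, but whose pass probability responds to arbitrarily small deviations. The following lemma is proved in Appendix A.

**Lemma 4.4.** *Let $\alpha\in(0,\frac12]$, $\alpha m\ge1$, $\varepsilon\in(0,\frac14]$ and $\tau=(\alpha m)^{-1/2}$. There are a number $\nu\in[c\varepsilon\alpha\tau,\,2\alpha\tau]$ and a decreasing function $h:\mathbb Z\to(0,1]$ with $h(k)\le e^\tau h(k+1)$ such that the following holds.*

*For $d\in[-1,1]^m$ let $\pi(d)=\mathbb E\,h(\sum_jt_j)$, where the $t_j$ are independent bits with means $\alpha(1+d_j)$. Then $\pi(0)=1-\varepsilon$ and*
$$\pi(d)\le(1-\varepsilon)\exp\Big(-\nu\sum_jd_j+\frac{4\alpha}m\sum_jd_j^2\Big).$$

**Lemma 4.5.** *With independent $\sigma$-unbiased advice, every instance with $\varepsilon:=C_1\sigma\sqrt\Lambda\,m^{1/4}\le\frac14$ has an audit of cost $\varepsilon$.*

*Proof.* Since $\Lambda\ge4/G\ge4/m$, we have $\varepsilon\ge2C_1m^{-1/4}$. For large $C_1$, it follows that $m\ge2$ and $\tau:=\sqrt{2/m}\le\varepsilon/8$. Also $\Lambda\le1$, so $G\ge4$.

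Apply Lemma 4.4 with $\alpha=\frac12$ and with $\varepsilon/2$ in place of $\varepsilon$. Put $\eta=\varepsilon/(2-2\varepsilon)$, so that $(1-\varepsilon/2)/(1+\eta)=1-\varepsilon$. For large $C_1$,
$$\nu\le\tau\le\eta/4,\qquad\nu\eta\ge12\sigma^2\Lambda .$$
Define
$$\lambda=\frac{4\sigma\Lambda}\eta,\qquad w_j=\frac\sigma\nu\cdot\frac{\lambda x_j-\ell_j+x_j(1-\eta b_j/\sigma)/G}{1-b_jx_j/G}.\tag{6}$$
Then $|w_j|\le\frac{2\sigma}\nu(\lambda+2\Lambda)\sqrt{x_j}\le\frac{12\sigma^2\Lambda}{\nu\eta}\sqrt{x_j}\le\sqrt{x_j}$.

**The audit.** Put $z_j=(s_j-b_j)/\sigma$. Given the advice, draw independent bits $t_j$ with means $(1+w_jz_j)/2$, and a fair bit $t_0$. Set
$$K_j=h\Big(t_0+\sum_{r\in J\setminus\{j\}}t_r\Big)\cdot\frac{1-\eta z_j}{1+\eta}.$$
The first factor is the test and the second is the tilt. They are independent because the test omits $t_j$.

Let $d_j=w_jf_j/\sigma$, and let $\pi_j$ be the value of $\pi$ at $d$ with coordinate $j$ replaced by zero. Then
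$$R_j=\pi_j\,\frac{1-\eta f_j/\sigma}{1+\eta},$$
which gives (A1).

**Feasibility forces underbidding.** With $T_j=\sum_{r\in J\setminus\{j\}}t_r$,
$$|\pi_j-\pi(d)|=\tfrac12|d_j|\,\mathbb E[h(T_j)-h(T_j+1)]\le\tau|d_j|\,\mathbb Eh(T_j+1)\le\tau|d_j|\,\pi(d).$$
So $\pi_j=(1+e_j)\pi(d)$ with $|e_j|\le\tau|f_j|/\sigma$. The hypothesis of (A2) gives
$$0\le\sum_jx_jf_j(1+e_j)\Big(1-\frac{\eta f_j}\sigma\Big)\le A-\frac{\eta-2\tau}\sigma S.$$
Thus $A\ge\eta S/(2\sigma)\ge0$, and hence
$$\lambda A\ge2\Lambda S.\tag{7}$$

**The test penalizes underbidding.** Since $\sum_jd_j^2\le S$, Lemma 4.4 gives
$$R_j\le(1-\varepsilon)\exp\Big(-\nu\sum_rd_r+\frac{2S}m\Big)e^{y_jf_j},\qquad y_j=\frac{\nu w_j-\eta}\sigma\in[-1,1].$$
From $e^t\le1+t+t^2$ for $|t|\le1$, we get $v_je^{y_jf_j}\le b_j+(1+b_jy_j)f_j+2f_j^2$. Multiply by $x_j$, sum, and use $G+t\le Ge^{t/G}$ and $G\le m$:
$$\sum_jv_jx_jR_j\le(1-\varepsilon)\,G\exp\Big(\sum_j\Big[\frac{x_j(1+b_jy_j)}G-\frac{\nu w_j}\sigma\Big]f_j+\frac{4S}G\Big).$$
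By (6), the bracket equals $\ell_j-\lambda x_j$. The exponent is therefore at most $\langle\ell,f\rangle-\lambda A+\Lambda S$, and (7) proves (A2). ∎

*Proof of Theorem 4.1.* Apply Proposition 4.3 with Lemma 4.5. Given $\gamma$, let $J$ be the $m_i$ auctions that contribute to $\mathrm{OPT}_i^\gamma$. The claim is trivial if $\mathrm{OPT}_i^\gamma<1$.

Otherwise take $g=\lfloor\mathrm{OPT}_i^\gamma\rfloor$ and the dyadic margin in $(\gamma/2,\gamma]$. Then $V\ge\mathrm{OPT}_i^\gamma$, and (1) gives
$$\varepsilon\,\mathrm{OPT}_i^\gamma\le B:=C_2\,\sigma\gamma^{-1}\sqrt{\ln(4/\gamma)}\;m_i^{3/4}.$$
If $\varepsilon\le\frac14$, then $W_i\ge\mathrm{OPT}_i^\gamma-B$. If not, then $\mathrm{OPT}_i^\gamma\le4B$. So $C=4C_2$ suffices. ∎

**Remark 4.1.** For given $\gamma$, $m$ and $g$, the best set $J$ consists of the $m$ auctions with the largest $\phi_j(b_j)$. The mechanism therefore runs in polynomial time in real arithmetic with exponentials and logarithms.

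## 5 Impossibility results

All instances in this section have two bidders and $M$ single-slot auctions of CTR one. Mechanisms may be randomized and non-anonymous, and may treat the auctions jointly.

### 5.1 Worst-case accuracy does not suffice

**Theorem 5.1.** *Let $\beta\in[\frac12,1)$ and $0<\gamma\le(1-\beta)/5$. Suppose a truthful mechanism with $\beta$-accurate advice gives $W_i\ge\delta\,\mathrm{OPT}_i^\gamma$ to both bidders at every truthful profile. Then*
$$\delta\le\frac12+\frac{5\gamma}{1-\beta}+\frac1M .$$

Flipping a coin for each slot achieves $\delta=\frac12$. The theorem does not assume ex-post IR.

*Proof.* Give bidder 2 the value $\beta+3\gamma$ everywhere and fix her advice. Let all advice on bidder 1 equal $\beta$, which is consistent with any values in $(\beta,1]$.

Suppose first that bidder 1 has value $w=\beta+5\gamma$ everywhere. She receives an expected allocation $y$ with $\sum_jy_j\ge\delta M$, and pays at most $w\sum_jy_j$ in expectation.

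Let $k=\lceil5\gamma M/(1-\beta)\rceil$. Now give her value $1$ in the $k$ auctions with the largest $y_j$, and value $\beta+\gamma$ elsewhere. She values $y$ at no less than $(\beta+(1-\beta)k/M)\sum_jy_j\ge w\sum_jy_j$. Bidding $w$ everywhere is thus feasible, so truthfulness gives $W_1\ge w\delta M$.

At this second profile, bidder 2 must win at least $\delta(M-k)$ auctions in expectation. Hence
$$w\delta M\le W_1\le w\big(M-\delta(M-k)\big)+(1-w)k\le w(1-\delta)M+k.$$
Since $w\ge\frac12$, we obtain $\delta\le\frac12+k/M$. ∎

### 5.2 The rate of Theorem 4.1 is optimal

Call a mechanism *$(\varepsilon,\gamma)$-protective* if it is truthful and ex-post IR and, at every truthful profile, gives $W_i\ge(1-\varepsilon)\mathrm{OPT}_i^\gamma$ to each bidder with $\mathrm{OPT}_i^\gamma\ge M/4$. By Theorem 4.1, such a mechanism exists once
$$M\ge C\,\frac{\sigma^4\ln^2(4/\gamma)}{\gamma^4\varepsilon^4}.$$

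**Theorem 5.2.** *Let $\varepsilon,\gamma\le c$, and let $M\ge2/\varepsilon$ be even. If an $(\varepsilon,\gamma)$-protective mechanism exists for independent $\sigma$-unbiased advice, then*
$$M\ge c\,\frac{\sigma^4}{\gamma^4\varepsilon^4\ln(1/\varepsilon)}.$$

The proof is a random version of the example in Section 3.1. Bidder 1 pools high and low values into one bid. She underbids just enough to pay for any tilt, but too little to be detected. We set up the argument so that it also applies to labels.

Let $M=2n$, and let $J$ be a set of $n$ auctions. Outside $J$, bidder 1 has value $0$ and bidder 2 has value $1$. On $J$, bidder 2 has value $q=\frac12-2\gamma$. Advice is generated independently for each pair $(i,j)$, from a law that depends only on $v_{i,j}$. We compare two scenarios.

- Under $\mathbb E_0$, bidder 1 has value $\frac12$ throughout $J$.
- Under $\mathbb E_1$, she has values $v_j=\frac12+\delta+\xi_j$ on $J$, where $\delta\in(0,\gamma]$. The $\xi_j$ are independent, take each of the values $\pm5\gamma$ with probability $\kappa=250\varepsilon$, and are zero otherwise.

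In both scenarios she bids $\frac12$ on $J$ and $0$ elsewhere, and bidder 2 is truthful. Let $X_j$ be bidder 1's allocation, and put
$$Y=\frac1n\sum_{j\in J}(1-X_j),\qquad\bar\xi_j=\mathbb E_1[\xi_j\mid\text{advice}].$$
Protectiveness gives $\mathbb E_0Y\le\varepsilon$.

**Lemma 5.3.** *Let $\varepsilon,\gamma\le c$ and $n\ge1/\varepsilon$. For an $(\varepsilon,\gamma)$-protective mechanism, the following cannot both hold:*
$$\text{(i) }\ \mathbb E_1Y\le10\varepsilon,\qquad\text{(ii) }\ \mathbb E_1\sum_{j\in J}|\bar\xi_j|(1-X_j)+15\gamma\sqrt{\kappa n}\le\frac{\delta n}8 .$$

*Proof.* Suppose both hold. Write
$$\sum_j\xi_jX_j=\sum_j(\xi_j-\bar\xi_j)X_j+\sum_j\bar\xi_j-\sum_j\bar\xi_j(1-X_j).$$
Given the advice and the coins, the $X_j$ are fixed and the $\xi_j$ are independent with means $\bar\xi_j$. The $\bar\xi_j$ are themselves independent with mean zero. Each of the first two sums on the right thus has second moment at most $n\mathbb E\xi_j^2=50\kappa\gamma^2n$. By (ii), $\mathbb E_1|\sum_j\xi_jX_j|\le\delta n/8$.

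Let $\mathbb E_v$ denote expectation given the values $v$, and let $H=\{j:\xi_j<0\}$. By Markov's and Chebyshev's inequalities, each of
$$\mathbb E_v\Big|\sum_j\xi_jX_j\Big|\le\frac{\delta n}2,\qquad\mathbb E_vY\le40\varepsilon,\qquad|H|\ge\frac{\kappa n}2$$
holds with probability at least $\frac34$. Fix $v$ satisfying all three.

By ex-post IR, bidder 1's welfare minus her expected payment is at least
$$\mathbb E_v\sum_j(\delta+\xi_j)X_j\ge\delta n(1-40\varepsilon)-\delta n/2\ge0.$$
Her bid is therefore feasible, and it gives her welfare at least $\sum_{j\in J}v_j-40\varepsilon n$.

Suppose instead that she bids truthfully. Then $\mathrm{OPT}_2^\gamma\ge n+q|H|$, so $W_2\ge n+q|H|-2\varepsilon n$. At most $n$ of this comes from outside $J$. Bidder 2 thus wins at least $|H|-5\varepsilon n\ge120\varepsilon n$ auctions of $J$ in expectation. Each is worth at least $\frac38$ to bidder 1, so $W_1\le\sum_{j\in J}v_j-45\varepsilon n$. This contradicts truthfulness. ∎

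To verify (i) we use a moment bound. Let $p=\ln(1/\varepsilon)$. Suppose that under $\mathbb E_0$ the variables $Z_j\ge0$ are independent with mean one and satisfy
$$|Z_j-1|\le1/p,\qquad p\sum_j\operatorname{Var}Z_j\le\tfrac12.\tag{8}$$
Then $\mathbb E_0Z_j^p\le\mathbb E_0e^{p(Z_j-1)}\le1+p^2\operatorname{Var}Z_j$, so $\|\prod_jZ_j\|_p\le e^{1/2}$. Since $Y\in[0,1]$, Hölder's inequality gives
$$\mathbb E_0\Big[Y\prod_jZ_j\Big]\le e^{1/2}\varepsilon^{1-1/p}\le5\varepsilon.\tag{9}$$

*Proof of Theorem 5.2.* Suppose the bound fails, so that $pn\varepsilon^4\gamma^4/\sigma^4<c$. Put $\sigma'=\sigma-\frac12\ge\sigma/2$. For a value $v$, let the advice be $\frac12+\sigma'\zeta$, where $\zeta=\pm1$ has mean $(v-\frac12)/\sigma'$. This is $\sigma$-unbiased. Take
$$\delta=C_0\big(\varepsilon^2\gamma^2/\sigma+\gamma\sqrt{\varepsilon/n}\big)\le2C_0\varepsilon\gamma.$$
We choose $C_0$ large first and then $c$ small, so that in particular $\delta\le\gamma$.

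The likelihood ratio of the advice in the two scenarios is $\prod_{j\in J}Z_j$, where $Z_j=1+\zeta_j\delta/\sigma'$. We have $|Z_j-1|\le2\delta\le1/p$ and
$$p\sum_j\operatorname{Var}Z_j\le\frac{4pn\delta^2}{\sigma^2}\le8C_0^2(c+p\varepsilon)\le\frac12 .$$
So (8) holds, and (9) gives (i).

By Bayes' rule, $|\bar\xi_j|=\mathbb E\xi_j^2/(\sigma'+\zeta_j\delta)\le200\kappa\gamma^2/\sigma$. By (i), the left side of (ii) is at most $2000\kappa\varepsilon\gamma^2n/\sigma+15\gamma\sqrt{\kappa n}$. This is at most $\delta n/8$ for large $C_0$, contradicting Lemma 5.3. ∎

## 6 Extensions: Individual welfare guarantees from sparse labels

We now let the platform observe labels at rate $\rho$, that is, $\rho M$ labels per bidder in expectation.

**Theorem 6.1.**

*(a) For labels at rate $\rho\in(0,1]$ there is a truthful first-price mechanism with the following property. For every truthful bidder $i$, all competing bids and all $\gamma\in(0,1]$ with $\mathrm{OPT}_i^\gamma>0$,*
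$$\frac{W_i}{\mathrm{OPT}_i^\gamma}\ \ge\ 1-C\,\frac{\ln(4/\gamma)}{\gamma^2\rho\sqrt{m_i}}\Big(\frac{m_i}{\mathrm{OPT}_i^\gamma}\Big)^2 .$$
*In particular, it is $(\varepsilon,\gamma)$-protective if $\rho M\ge16C\sqrt M\ln(4/\gamma)/(\gamma^2\varepsilon)$.*

*(b) Let $\varepsilon,\gamma\le c$, and let $M\ge2\varepsilon^{-8}\gamma^{-12}$ be even. In the two-bidder setting of Section 5, every $(\varepsilon,\gamma)$-protective mechanism requires*
$$\rho M\ \ge\ \frac{c\,\sqrt M}{\gamma^2\varepsilon\sqrt{\ln(1/\varepsilon)}} .$$

For fixed $\varepsilon$ and $\gamma$, the platform thus needs labels on only an $O(M^{-1/2})$ fraction of each bidder's auctions. The audit uses the few auctions that happen to be labeled twice.

*Proof of (a).* We construct an audit of cost $\varepsilon=C_1\Lambda\sqrt m/\rho$ whenever $\varepsilon\le\frac14$. Let $2\alpha\ge\rho^2/6$ be the probability that an auction has at least two labels. Since $\Lambda\ge4/m$, for large $C_1$ we have $\alpha m\ge1$, and Lemma 4.4 gives $\nu\ge4\Lambda$. Put $w_j=(x_j/G-\ell_j)/\nu\in[-\frac12,\frac12]$.

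If auction $j\in J$ has fewer than two labels, set $t_j=0$. Otherwise take its first two labels $y_j,y_j'$ and draw a bit $t_j$ with mean
$$\tfrac12\Big(1+w_j(y_j-b_j)+\tfrac12(y_j-b_j)(y_j'-b_j)\Big).$$
The bits are independent with means $\alpha(1+d_j)$, where $d_j=w_jf_j+f_j^2/2$ and $|d_j|\le|f_j|$.

Set every $K_j$ equal to $h(\sum_rt_r)$. Then $R_j=\pi(d)$ for all $j$. So (A1) holds, and the hypothesis of (A2) says that $A\ge0$. Moreover,
$$\sum_jv_jx_jR_j=\pi(d)(G+A)\le(1-\varepsilon)\,G\exp\Big(\frac AG-\nu\langle w,f\rangle-\Big(\frac\nu2-\frac{4\alpha}m\Big)\sum_{j\in J}f_j^2\Big).$$
Here $A/G-\nu\langle w,f\rangle=\langle\ell,f\rangle$ and $\nu/2-4\alpha/m\ge\Lambda$. This proves (A2).

Now apply Proposition 4.3 with the same $J$, $g$ and dyadic margin as in the proof of Theorem 4.1. If $\mathrm{OPT}_i^\gamma<1$ or the resulting cost exceeds $\frac14$, the claimed bound is nonpositive for large $C$. Otherwise it follows from (1). ∎

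*Proof of (b).* Use the construction of Section 5.2 with Bernoulli labels, and suppose the bound fails. Then $pn\rho^2\varepsilon^2\gamma^4\le c^2$, and the assumption on $M$ gives $n\rho^3\le\varepsilon$. Take
$$\delta=C_0\gamma\big(\varepsilon\rho+\sqrt{\varepsilon/n}\big)\le2C_0\varepsilon\gamma.$$

In an auction without labels, $\bar\xi_j=0$. The number of labels is independent of $\xi_j$, so $\mathbb E_1|\bar\xi_j|\le\rho\,\mathbb E|\xi_j|=10\kappa\gamma\rho$. Thus (ii) holds for large $C_0$.

Let $Z_j$ be the likelihood ratio of bidder 1's labels in auction $j$ if there are at most two, and $1$ otherwise. With $f=\delta+\xi_j$, we have $Z_j=1\pm2\delta$ for one label. For two labels,
$$Z_j=\mathbb E[(1\pm2f)(1\pm2f)]=1+O(\delta+\varepsilon\gamma^2).$$
Each $Z_j$ has mean one under $\mathbb E_0$, and
$$p\sum_j\operatorname{Var}Z_j=O\big(pn\rho\delta^2+pn\rho^2\varepsilon^2\gamma^4\big)=O\big(C_0^2\,p\varepsilon+c^2\big).$$
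So (8) holds for small $c$.

The product $\prod_jZ_j$ is the true likelihood ratio unless some auction of $J$ has three or more labels. That event has probability at most $n\rho^3\le\varepsilon$. By (9), $\mathbb E_1Y\le6\varepsilon$. So (i) also holds, contradicting Lemma 5.3. ∎

## Appendix A: Proof of Lemma 4.4

For real $k$ put
$$y(k)=\frac\varepsilon4e^{\tau(k-\alpha m)},\qquad h(k)=\frac\theta{1+y(k)} .$$
For $T\sim\mathrm{Bin}(m,\alpha)$, since $\tau\le1$, we have $\mathbb Ee^{\tau(T-\alpha m)}\le e^{\alpha m(e^\tau-1-\tau)}\le e$. Hence $\mathbb E[1/(1+y(T))]\ge1-\varepsilon$, and we can choose $\theta\in(0,1]$ with $\pi(0)=1-\varepsilon$. The function $h$ is decreasing and log-concave. It satisfies $h(k)\le e^\tau h(k+1)$ and $|h''|\le\tau^2h$.

**The slope.** For $T'\sim\mathrm{Bin}(m-1,\alpha)$, define
$$\nu=\alpha\,\mathbb E[h(T')-h(T'+1)]/\pi(0).$$
Since $h(k)-h(k+1)\le2\tau h(k+1)$ and $\mathbb Eh(T'+1)\le\pi(0)$, we have $\nu\le2\alpha\tau$.

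By Chebyshev's inequality, $\tau|T'-\alpha m|\le3$ with probability at least $\frac34$. On this event $y=y(T')$ is within a constant factor of $\varepsilon$, so
$$h(T')-h(T'+1)=\frac{\theta y(e^\tau-1)}{(1+y)(1+ye^\tau)}\ge c_1\theta\varepsilon\tau .$$
As $\pi(0)\le\theta$, this gives $\nu\ge c\varepsilon\alpha\tau$.

**Equal means.** The function $F(r)=\mathbb Eh(\mathrm{Bin}(m,r))$ is log-concave. This is a known property of Bernstein polynomials, and we include a short proof. Let $H_k=\mathbb Eh(\mathrm{Bin}(m-2,r)+k)$. Convolution preserves log-concavity of nonnegative sequences without internal zeros (Hoggar 1974), so $H_1^2\ge H_0H_2$.

Put $D_1=H_1-H_0$ and $D_2=H_2-2H_1+H_0$. Then
$$F=H_0+2rD_1+r^2D_2,\qquad F'=m(D_1+rD_2),\qquad F''=m(m-1)D_2 .$$
It follows that $(F'/m)^2-FD_2=H_1^2-H_0H_2\ge0$, and so $FF''\le F'^2$.

Let $r_j=\alpha(1+d_j)$, with average $\bar r$. Since $F'(\alpha)/F(\alpha)=-m\nu/\alpha$, the tangent inequality at $\alpha$ gives
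$$\ln F(\bar r)\le\ln(1-\varepsilon)-\nu\sum_jd_j.\tag{10}$$

**Unequal means.** We average the means in pairs, in the spirit of Hoeffding (1956). Replacing $r_j$ and $r_k$ by their average changes $\pi$ by
$$\tfrac14(r_j-r_k)^2\,\mathbb E\big[h(T''+2)-2h(T''+1)+h(T'')\big],$$
where $T''$ is the sum of the other bits. The expectation is at most $e^2\tau^2\,\mathbb Eh(T''+2)\le e^2\tau^2\pi_{\rm new}$ in absolute value. Hence
$$\ln\pi_{\rm old}\le\ln\pi_{\rm new}+2\tau^2(r_j-r_k)^2.$$

The same step lowers $\sum_jr_j^2$ by $(r_j-r_k)^2/2$. So it does not decrease $\ln\pi-4\tau^2\sum_jr_j^2$. Repeatedly averaging the largest and smallest coordinates converges to the constant vector with entries $\bar r$. Therefore
$$\ln\pi(d)\le\ln F(\bar r)+4\tau^2\sum_j(r_j-\bar r)^2\le\ln F(\bar r)+\frac{4\alpha}m\sum_jd_j^2 .$$
Together with (10), this proves the lemma. ∎

## Appendix B: Proof of Corollary 4.2

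Before bidding, announce independent exponential boosts $\omega_{i,j}$ of mean $\sqrt\gamma$. Rank by $b_{i,j}+\omega_{i,j}$, and for $t>0$ redefine
$$a_{i,j}(t)=\mu_j\big(1+|\{k\ne i:b_{k,j}+\omega_{k,j}\ge t+\omega_{i,j}\}|\big).$$
The proof of Theorem 4.1 uses only Remark 2.1 and the step-function form of $a_{i,j}$, which does not depend on $b_i$. It therefore applies for every realization of the boosts.

At truthful bids, $\sum_{i,j}v_{i,j}a_{i,j}(v_{i,j})$ is almost surely the welfare of the boosted ranking. That ranking maximizes boosted welfare, and $\mathbb E\max_i\omega_{i,j}\le\sqrt\gamma(1+\ln N)$. Its expected welfare is thus at least $\mathrm{OPT}-\sqrt\gamma(1+\ln N)Q$.

Values at most $\gamma$ contribute at most $\gamma Q$ to this welfare. For larger values, we use that $\Pr(\omega>y+\gamma)\ge e^{-\sqrt\gamma}\Pr(\omega>y)$ for all real $y$. This gives $\mathbb Ea_{i,j}(v_{i,j}-\gamma)\ge(1-\sqrt\gamma)\,\mathbb Ea_{i,j}(v_{i,j})$. Hence
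$$\mathbb E\sum_i\mathrm{OPT}_i^\gamma\ge\mathrm{OPT}-\sqrt\gamma(3+\ln N)Q.$$

Finally, $\sum_im_i\le Q$, so Hölder's inequality gives $\sum_im_i^{3/4}\le N^{1/4}Q^{3/4}$. Summing Theorem 4.1 over bidders proves the welfare bound. Revenue equals welfare because the mechanism is first-price. ∎
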